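# When Constant Service Minimizes Overage and Staleness in M/G/1/1 and M/G/1/2\* Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A status update system with an age threshold $H$ can be judged by its overage probability, its average overage, and its stale update probability. Numerical evidence shows that variable service times improve the two probabilities in some settings and worsen them in others. In this paper, we fix the Poisson arrival rate $\lambda$ and the mean service time $\mathbb E[S]$, and optimize each metric over all distributions of the iid service times in the M/G/1/1 and M/G/1/2\* queues. Constant service minimizes the overage probability if and only if $H\ge 2\mathbb E[S]+t^*/\lambda$. Here $t^*=\ln 2$ for M/G/1/1, and for M/G/1/2\*, $t^*\in(0,1)$ is the root of an explicit load-dependent equation. For smaller $H$, the infimum is approached by a shorter constant service time with rare long outages. For M/G/1/2\*, we prove this last statement when the infimum is at most $1/2$, and show that it can fail otherwise. In both queues, constant service minimizes the average overage for every $H$, and hence the average age. We also find the infimum of the stale update probability for all parameters.

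## I. Introduction

Age of Information (AoI) measures how old the newest update at a receiver is [2]. For applications that tolerate age up to a threshold, Zou, Zhang, Wei and Subramaniam [1] study three metrics: the *overage probability*, the *average overage*, and the *stale update probability*. They allow general service times in the two packet management schemes M/G/1/1 and M/G/1/2\* (see [3]). With gamma service times in M/G/1/2\*, they observe a reversal: a small variance gives the lower probabilities when the mean service time is small, and a large variance does so when the mean is large. This raises a question. Among all service distributions with a given mean, which is the best, and exactly when is it the constant one?

Service variability has mostly been studied through the average and peak AoI. In [4], the authors find that determinacy helps in first come first serve queues, but is the worst choice in the preemptive last come first serve M/G/1 queue. Ordering results for preemptive queues are given in [6]. In [5], heavy-tailed service is used to approach the minimum age, and our use of rare long service times follows that idea. For the two queues considered here, the AoI distribution is known [6]–[8], and [9] bounds and optimizes the average AoI of G/G/1/1 systems. Recent work on threshold metrics selects the preemption policy [10] or the buffer size [11] for a given service distribution. To our knowledge, the minimization of these metrics over the service distribution has not been studied.

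In this paper, we address this problem. The M/G/1/1 queue yields to truncation and Jensen's inequality. The M/G/1/2\* queue is the main difficulty, since even its average AoI can decrease under a mean-preserving spread of the service time. We handle it by comparing the optimality conditions at the two ends of the support of an optimal distribution. Our contributions are:

- (a) a necessary and sufficient condition for constant service to minimize the overage probability in each queue (Theorems 1 and 3);
- (b) the infimum of the overage probability, for all parameters in M/G/1/1 and whenever it is at most $1/2$ in M/G/1/2\* (Theorems 1 and 2);
- (c) the optimality of constant service for the average overage, and the infimum of the stale update probability, for all parameters (Section III, Theorems 4 and 5).

## II. System Model

Updates arrive at a non-preemptive server as a Poisson process of rate $\lambda$. Service times are iid copies of $S\ge0$, independent of the arrivals, with cdf $F$ and tail $\bar F=1-F$. In M/GI/1/1, an update that finds the server busy is lost. In M/GI/1/2\*, it waits in a buffer of size one and displaces any update already there.

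We measure time in units of $1/\lambda$. The arrival rate is then $1$, the mean service time is the load $\rho>0$, and the threshold is $h=\lambda H>0$. The letter $X$, with or without an index, denotes an independent unit exponential variable. For a variable $Y\ge0$, $Y_e$ denotes an independent variable with density $\Pr\{Y>t\}/\mathbb E[Y]$.

### A. Metrics

Let $\Delta$ have the time-average distribution of the age. The overage probability is $P_o=\Pr\{\Delta>h\}$, and the average overage is $\mathbb E[\Delta^o]=\mathbb E[(\Delta-h)^+]$. The stale update probability $P_s$ is the fraction of generated updates that are dropped or have system time above $h$. We write $P_o^*$ and $P_s^*$ for the infima over all $F$ with mean $\rho$.

### B. Outage Distributions

For $0\le d\le\rho$, the *outage distributions with base $d$* are
$$S=\begin{cases}d&\text{with probability }1-\varepsilon,\\ d+(\rho-d)/\varepsilon&\text{with probability }\varepsilon,\end{cases}$$
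where we let $\varepsilon\to0$. They have mean $\rho$, and $d=\rho$ gives constant service.

### C. Optimality Condition

We use a standard multiplier rule; see [12] for such rules in extremal problems with iid variables. Let $k$ be continuous on $[0,L]^n$, and let $\mathcal J(F)=\mathbb E[k(S_1,\dots,S_n)]$ with the $S_i$ iid. The *first variation* of $\mathcal J$ at $F$ is $G(s)=\sum_i\mathbb E[k\mid S_i=s]$.

**Lemma 1.** *Suppose that $F$ maximizes $\mathcal J$ among distributions on $[0,L]$ with mean equal to $\rho<L$, or among those with mean at most $\rho$. Then there is a $\tau$ such that each point in the support of $F$ maximizes $G(s)-\tau s$ on $[0,L]$. In the second case $\tau\ge0$, and $\tau=0$ if the mean of $F$ is below $\rho$.*

*Proof.* Differentiating $\mathcal J((1-\varepsilon)F+\varepsilon\tilde F)$ at $\varepsilon=0$ shows that $F$ maximizes $\int G\,d\tilde F$ over the feasible $\tilde F$. This is a linear problem with one scalar constraint. In the first case $\rho$ is interior to the range of the mean, and in the second the point mass at $0$ is strictly feasible. So a Lagrange multiplier with the stated properties exists. ∎

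## III. M/GI/1/1 Queue

After a delivery, the age equals a service time $S$. It then grows for an independent time $X+S'$, where $S'$ is the next service time. Hence $\Delta$ is distributed as $S+(X+S')_e$, and
$$1-P_o=\frac{\mathbb E[\min\{X+S',(h-S)^+\}]}{1+\rho}.\tag{1}$$

### A. Overage Probability

**Theorem 1.** *In M/GI/1/1, let $d^*=\min\{\rho,(h-\ln2)^+/2\}$. Then*
$$P_o^*=\frac{\rho-d^*+e^{2d^*-h}}{1+\rho},$$
*and the outage distributions with base $d^*$ approach this value. Constant service minimizes $P_o$ if and only if $h\ge2\rho+\ln2$.*

*Proof.* The numerator of (1) is unchanged if $S$ and $S'$ are truncated at $h$. The function $\min\{X+s',h-s\}$ is concave in $(s,s')$. So the numerator is at most $\mathbb E[\min\{X+d,h-d\}]$, where $d=\mathbb E[\min\{S,h\}]\le\min\{\rho,h\}$.

This bound equals $d+1-e^{2d-h}$ for $d\le h/2$, and $h-d$ for $h/2\le d\le h$. Its unique maximizer on $[0,\min\{\rho,h\}]$ is $d^*$. The outage distributions with base $d^*$ attain the bound in the limit, and constant service attains it exactly when $d^*=\rho$. ∎

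### B. Average Overage

By Jensen's inequality, constant service minimizes $\Pr\{(X+S')_e>x\}=\mathbb E[(X+S'-x)^+]/(1+\rho)$ for each $x\ge0$. Applying Jensen's inequality also to the summand $S$, we see that constant service minimizes $\mathbb E[\Delta^o]$ for every $h$.

### C. Stale Update Probability

Here $P_s=1-F(h)/(1+\rho)$ [1]. Therefore $P_s^*=\rho/(1+\rho)$, and constant service is optimal if and only if $h\ge\rho$.

## IV. M/GI/1/2\* Queue

Let $S,S_1,S_2$ be iid, and define
$$W=X_1\mathbf 1\{X_1<S_1\},\quad M=\max\{S_2,X_2\},\quad T=W+S,\quad u=\mathbb E[e^{-S}].$$
The variable $W$ has an atom $u$ at zero and density $e^{-w}\bar F(w)$ on $(0,\infty)$. Also,
$$\Pr\{M>t\}=e^{-t}+(1-e^{-t})\bar F(t),\qquad \mathbb E[M]=\mathbb E[e^W]=\mathbb E[S]+u\ge1.\tag{2}$$

We first recall the age distribution, whose transform is given in [6], [8]. Service starts form a renewal process, with cycle lengths $M_i$ distributed as $M$. The waiting time $W_i$ of the $i$th served packet runs from the last arrival during the previous service to the end of that service, and is zero if there was no such arrival. It is distributed as $W$ and is independent of cycles $i,i+1,\dots$.

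Between deliveries $i$ and $i+1$, the age grows from $W_i+S_i$ to $W_i+M_i+S_{i+1}$. Since $W_i+S_i$ has the same distribution as $W_i+S_{i+1}$, the age $\Delta$ is distributed as $S+W+M_e$. Deliveries occur at rate $1/\mathbb E[M]$, so we have
$$1-P_o=\frac{\mathbb E[\min\{M,(h-T)^+\}]}{\rho+u},\qquad 1-P_s=\frac{\Pr\{T\le h\}}{\rho+u}.\tag{3}$$

When the support of $F$ has smallest point $a$ and largest point $b>a$, we write
$$\ell=b-a,\qquad\omega=e^{-a}-e^{-b}.$$

**Lemma 2.** *For such an $F$ and every $y\ge\ell$,*
$$\omega\int_y^{y+a}\bar F(t)\,dt\le(1-e^{-a})\Pr\{y-\ell<W\le y\}.$$

*Proof.* The left side is zero if $y\ge b$. Otherwise let $r=b-y\in(0,a]$. The integral is at most $r\bar F(y)$, and the probability is at least $\bar F(y)(e^{\ell-y}-e^{-y})=\omega e^r\bar F(y)$. The claim follows from $re^{-r}\le1-e^{-r}\le1-e^{-a}$. ∎

### A. Overage Probability

For $0\le d\le h/2$, let $K(d)$ be the value of $\mathbb E[(T+M-h)^+]$ when $S\equiv d$. Its closed form is given in Appendix A.

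**Theorem 2.** *In M/GI/1/2\*, suppose that $P_o^*\le1/2$. Then*
$$P_o^*=\min_{0\le d\le\min\{\rho,h/2\}}\frac{\rho-d+K(d)}{\rho+e^{-d}},\tag{4}$$
*and the outage distributions whose base is the minimizing $d$ approach this value. The hypothesis holds whenever the right side of (4) is at most $1/2$.*

*Proof.* By (3), the fraction in (4) is the limit of $P_o$ along the outage distributions with base $d$. So "$\le$" always holds in (4). We prove the reverse inequality in six steps.

*1) A compact problem.* For any $F$ with mean at most $\rho$, define
$$n(x)=\mathbb E[\min\{M,(x-S)^+\}],\qquad N=\mathbb E[n(h-W)],\qquad R(F)=\frac{N}{\rho+u}.$$
If the mean is $\rho$, then $R=1-P_o$. From (2), $N<\mathbb E[M]$ and $N\le n(h)$, we get
$$R<1,\qquad R\le n(h).\tag{5}$$

Let $\mathcal A$ be the set of distributions on $[0,h]$ with mean at most $\rho$. It is weakly compact, and $R$ is continuous on it. We claim that $1-P_o^*=\max_{\mathcal A}R$.

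Truncating the service time at $h$ leaves $n(x)$ unchanged for $x\le h$, and moves the mass $\iota=\Pr\{W>h\}$ of $W$ to zero. This adds $\iota\,n(h)$ to $N$ and $\iota$ to $u$, so by (5) it does not decrease $R$. Conversely, the mean of any $F\in\mathcal A$ can be raised to $\rho$ by moving an arbitrarily small mass far out, which changes $R$ arbitrarily little. This proves the claim.

Let $F$ maximize $R$ on $\mathcal A$, and put $P=P_o^*\in(0,1/2]$. Steps 2–5 show that $F$ is a point mass. Suppose instead that its support has end points $a<b$.

*2) Conditions at the end points.* The distribution $F$ maximizes $N-(1-P)u$ on $\mathcal A$. With $x=h-s$, the first variation of this functional has left derivative
$$G'(s-)=(1-e^{-s})\Pr\{T\le x\}-\Pr\{W\le x<W+M\}-e^{-s}\big[n(h)-n(x)-(1-P)\big].\tag{6}$$
The first term comes from $S_2$, the second from $S$, and the third from $S_1$ and $u$. The right derivative is the same, with the events $\{T<x\}$ and $\{W<x\le W+M\}$. Lemma 1 gives
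$$G'(a+)\le\tau\le G'(b-),\qquad\tau\ge0.\tag{7}$$

We show that $z=h-a-b$ is positive. If not, then $x=h-b\le a$ and $n(x)=0$. By (5), the bracket in (6) is then nonnegative at $s=b$.

- If $x<a$, this gives $G'(b-)\le-\Pr\{W\le x\}<0$.
- If $x=a$, then $\Pr\{T\le a\}\le u$ and $\Pr\{W\le a<W+M\}\ge1-e^{-a}+ue^{-a}\ge u$. Again $G'(b-)<0$.

Both cases contradict (7), so $z>0$.

Since $h-a>b$, none of $W$, $T$ and $W+M$ has an atom at $h-a$. So (6) also gives $G'(a+)$. We now write $\Pr\{W\le x<W+M\}=\Pr\{W+M>x\}-\mathbb E[(e^{-x}-e^{-S})^+]$, and condition each term of (6) on one service time. At $s=a+$ and $s=b-$, we obtain $1-G'(s)=Pe^{-s}+\mathbb E[\theta_s(S)]$, where
$$\begin{aligned}\theta_s(v)={}&(2-e^{-s})\Pr\{W>h-s-v\}+\mathbb E[e^{W+s-h};\,W\le h-s-v]\\&-(e^{s-h}-e^{-v})^++e^{-s}\int_{(h-s-v)^+}^{h-v}\Pr\{M>t\}\,dt.\end{aligned}$$
Let $\gamma(v)=(\theta_b(v)-\theta_a(v))/\omega$. Then (7) and Lemma 1 give
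$$\mathbb E[\gamma(S)]\le P,\tag{8}$$
$$\mathbb E[\theta_b(S)]<1,\tag{9}$$
$$\mathbb E[\theta_a(S)]\ge1-Pe^{-a}\quad\text{if }\mathbb E[S]<\rho.\tag{10}$$
We will contradict (8). Call $v\in[a,b]$ *low* if $v\le h-b$, and *high* otherwise.

*3) Low values.* Let $v$ be low, so that $y=h-a-v\ge\ell$. Define
$$p_1=\Pr\{y-\ell<W\le y\},\qquad p_2=\Pr\{W>y\},$$
$$\xi=\mathbb E[e^{W-z};\,W\le y-\ell],\qquad J=\int_y^{y+a}(1-e^{-t})\bar F(t)\,dt.$$
On $\{W\le y\}$ we have $e^{W+a-h}\le e^{-v}\le e^{-a}$. Using this and (2),
$$\begin{aligned}\theta_a(v)&\le e^{-a}p_1+(2-e^{-a})p_2+e^{-b}\xi+(1-e^{-a})e^{v-h}+e^{-a}J,\\ \theta_b(v)&\ge(2-e^{-b})(p_1+p_2)+e^{-a}\xi+(1-e^{-b})e^{v-h}+e^{-b}J.\end{aligned}$$
The difference of the right sides is $\omega(p_1+p_2+\xi+e^{v-h}-J)+2(1-e^{-a})p_1$. Lemma 2 gives $(1-e^{-a})p_1\ge\omega J$. Therefore
$$\gamma(v)\ge p_1+p_2+\xi+e^{v-h}+J.$$
Let $\Pi(v)=\Pr\{W+\max\{v,X\}>h-b\}$, which equals $p_1+p_2+e^{-a}\xi$. Since $p_1+p_2+\xi\ge e^{-z}$ and $e^{v-h}>0$, we conclude that
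$$\gamma(v)>e^{-z},\tag{11}$$
$$\gamma(v)>\Pi(v),\qquad(2-e^{-a})\gamma(v)>\theta_a(v).\tag{12}$$

*4) High values.* Suppose that high values exist, so that $h-b<b$. Let $\pi=\Pr\{W>z\}$. For high $v$, let $I=\int_{h-a-v}^{h-v}\Pr\{M>t\}\,dt\le a$. Then
$$\theta_b(v)\ge2-e^{-a-z}+e^{-b}I\ge1.$$
For low $v$, we have $h-b-v\le z$ and $e^{W+b-h}\ge e^{-b}$, so $\theta_b(v)\ge e^{-b}+2(1-e^{-b})\pi$. Hence (9) forces $\pi<1/2$.

The first two terms of $\theta_a(v)$ form the expectation of a variable that is at most $2-e^{-a}$, and at most $e^{-b}$ on $\{W\le z\}$. So for high $v$,
$$\theta_a(v)\le1-\omega/2+e^{-a}I\le2-e^{-a}.$$
We subtract, and use $1-e^{-a-z}\ge e^{-a}(a+1-e^{-z})\ge\omega(a+1-e^{-z})$. This gives
$$\gamma(v)\ge3/2-e^{-z}.\tag{13}$$

*5) The contradiction.* If $z\le\ln2$, then (11) and (13) give $\gamma>1/2\ge P$ on $[a,b]$, contradicting (8).

If $z>\ln2$, then $\gamma(v)>1$ for high $v$, so (12) holds on all of $[a,b]$. When $\mathbb E[S]<\rho$, (10) and $P\le1/2$ give
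$$(2-e^{-a})\mathbb E[\gamma(S)]>1-Pe^{-a}\ge(2-e^{-a})P,$$
contradicting (8). When $\mathbb E[S]=\rho$, (3) gives $P\,\mathbb E[M]=\mathbb E[(M-(h-T)^+)^+]$. Since $\Pr\{M>t\}=e^{-t}$ for $t\ge b$, we have
$$P\le\Pr\{T>h-b\}+\frac{\mathbb E[e^{T-h};\,T\le h-b]}{\mathbb E[M]}.\tag{14}$$
As $T\le W+b$ and $\mathbb E[M]\ge1$, the right side is at most $\mathbb E[\Pi(S)]<\mathbb E[\gamma(S)]$. This again contradicts (8).

*6) Point masses.* Thus $F$ is a point mass at some $d\le\min\{\rho,h\}$. For $h/2\le d\le\min\{\rho,h\}$, we have $N=\int_0^{h-d}(e^{-d}+1-e^{-w})\,dw$, whose derivative in $d$ is at most $-e^{-d}$. Since $R<1$, the ratio $R=N/(\rho+e^{-d})$ is strictly decreasing on this range. So $d\le h/2$, where $N=d+e^{-d}-K(d)$. This gives (4). ∎

Appendix B shows that (4) can fail when $P_o^*>1/2$, and we do not determine $P_o^*$ in that range. The next result needs no such restriction. For $h\ge2\rho$, constant service has overage probability $p=K(\rho)/(\rho+e^{-\rho})$. Define
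$$\Psi(h)=K'(\rho)+pe^{-\rho}.$$

**Theorem 3.** *For every $\rho>0$, the equation $\Psi(2\rho+t)=1$ has a unique root $t^*(\rho)\ge0$, and $0<t^*(\rho)<1$. In M/GI/1/2\*, constant service minimizes $P_o$ among all distributions with mean $\rho$ if and only if $h\ge2\rho+t^*(\rho)$.*

*Proof.* We verify three facts in Appendix A:

1. $\Psi$ is continuous and strictly decreasing, with $\Psi(2\rho)>1>\Psi(2\rho+1)$.
2. $\Psi\ge2p$.
3. $e^{-d}K'(d)$ is increasing on $[0,h/2]$.

Fact 1 gives the root. If $h\le\rho$, constant service has $P_o=1$ and is beaten by base $0$. If $\rho<h<2\rho$, it is beaten by base $h/2$, by the monotonicity in Step 6.

Now let $h\ge2\rho$, and put $C(d)=\rho-d+K(d)-p(\rho+e^{-d})$. Base $d$ beats constant service exactly when $C(d)<0$. We have $C(\rho)=0$ and $C'(\rho)=\Psi-1$. If $\Psi>1$, a base slightly below $\rho$ is therefore better.

If $\Psi\le1$, then $p\le1/2$ by Fact 2. Together with Fact 3, this makes
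$$e^{-d}C'(d)=e^{-d}K'(d)-e^{-d}(1-pe^{-d})$$
increasing. Hence $C'\le0$ and $C\ge0$ on $[0,\rho]$. Since $P_o^*\le p\le1/2$, Theorem 2 gives $P_o^*=p$. ∎

### B. Average Overage

**Theorem 4.** *In M/GI/1/2\*, constant service minimizes $\mathbb E[\Delta^o]$ among all distributions with mean $\rho$, for every $\rho>0$ and $h\ge0$. In particular, it minimizes the average AoI.*

*Proof.* Let $U=W+M_e$. By Jensen's inequality, $\mathbb E[\Delta^o]\ge\mathbb E[(U+\rho-h)^+]$, with equality for constant service. So it suffices to show that constant service minimizes $\mathbb E[(U-x)^+]$ for each $x\ge0$.

We prove this for $\phi(v)=(v-x)^++\delta v$ with $\delta>0$, and then let $\delta\to0$. If $\mathbb E[S^2]=\infty$, then $\mathbb E[U]=\infty$ and there is nothing to prove. Otherwise $S$ is an $L^2$ limit of bounded variables with mean $\rho$, along which $\mathbb E[\phi(U)]$ converges. We may therefore restrict attention to distributions on some $[0,L]$ with $L>\rho$.

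Let $F$ attain the minimum $V$ of $\mathbb E[\phi(U)]$ among these, and suppose that its support has end points $a<b$. Define
$$f(w)=\int_0^\infty\phi(w+t)\Pr\{M>t\}\,dt,\qquad g(s)=\mathbb E[\phi(W+s)].$$
Since $\mathbb E[\phi(U)]=\mathbb E[f(W)]/(\rho+u)$, $F$ minimizes $\mathbb E[f(W)]-Vu$. The first variation of this functional satisfies
$$G'(s)=(1-e^{-s})g(s)+e^{-s}[f(s)-f(0)+V].\tag{15}$$
Lemma 1, applied to the negative of the functional, gives $G'(b)\le G'(a)$. On the other hand,
$$G'(b)-G'(a)=(1-e^{-a})[g(b)-g(a)]+e^{-b}[f(b)-f(a)]-\omega[f(a)-f(0)+V-g(b)].$$
We have $V=\mathbb E[g(M_e)]$, and $g$ is increasing. So by (2),
$$V-g(b)\le\frac1{\mathbb E[M]}\int_b^\infty\mathbb E[\phi'(W+t)]e^{-t}\,dt\le\frac{\mathbb E[e^W]}{\mathbb E[M]}\int_b^\infty\phi'(t)e^{-t}\,dt=\int_b^\infty\phi'(t)e^{-t}\,dt.$$
Therefore $G'(b)-G'(a)\ge Q(x)+\delta Q(0)$, where, with $\mu(t)=\mathbb E[(M-t^+)^+]$,
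$$Q(x)=\int_{x-b}^{x-a}\Big[(1-e^{-a})\Pr\{W>t\}+e^{-b}\mu(t)\Big]dt-\omega\Big[\int_{x-a}^x\mu(t)\,dt+e^{-\max\{b,x\}}\Big].$$
We obtain a contradiction by showing that $Q(0)>0$ and $Q\ge0$ on $[0,\infty)$.

*1) The range $x\ge b$.* We differentiate and insert (2). The terms arising from $e^{-t}$ cancel the term $\omega e^{-x}$. For $x>b$, Lemma 2 then gives
$$-Q'(x)\ge(1-e^{-a})\Pr\{x-b<W\le x-a\}-\omega\int_{x-a}^x\bar F(t)\,dt\ge0.$$
Since $Q(\infty)=0$, we have $Q\ge0$ on $[b,\infty)$.

*2) The point $x=0$.* Let $\beta=1-e^{-\ell}$, so that $\beta\le\ell(1+e^{-\ell})/2<\ell$. We have
$$e^aQ(0)=(e^a-1)\ell+\ell e^{-\ell}\mathbb E[M]-\beta\,(a\mathbb E[M]+e^{-b}).$$
Using $1\le\mathbb E[M]\le b+e^{-b}$ and $(1+a)e^{-b}\le e^{-\ell}$, and then $e^a-1\ge a+a^2/2+a^3/6$, we get
$$e^aQ(0)>(e^a-1)\ell-\beta a(a+\ell)\ge a\ell e^{-\ell}\Big(1-\frac a2+\frac{a^2}6\Big)\ge0.$$

*3) The range $0<x<b$.* For $x\ne a$,
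$$-Q'(x)=(1-e^{-a})\Pr\{W\le x-a\}+e^{-b}\int_0^{(x-a)^+}\!\Pr\{M>t\}\,dt-\omega\int_{(x-a)^+}^x\!\Pr\{M>t\}\,dt.$$
This is negative on $(0,a)$ and nondecreasing on $(a,b)$. So $Q'$ can change sign only from positive to negative, and $Q\ge\min\{Q(0),Q(b)\}\ge0$ on $[0,b]$. ∎

Theorem 4 does not come from monotonicity in the convex order. For $\phi(v)=v$, (15) gives $G''(1)=1-\mathbb E[M_e]/e$ at any bounded $F$, with $V=\mathbb E[U]$. If $F$ has an atom at $1$ and $\mathbb E[M_e]>e$, then spreading a small part of that atom symmetrically to nearby points *reduces* the average AoI.

### C. Stale Update Probability

**Theorem 5.** *In M/GI/1/2\*, let $c=\min\{\rho,h/2\}$. Then $P_s^*=1-1/(\rho+e^{-c})$, and the outage distributions with base $c$ approach this value. Constant service is optimal if and only if $h\ge2\rho$.*

*Proof.* For $S\equiv c$ we have $T\le2c\le h$. So by (3), the outage distributions with base $c$ approach the stated value. If $h\ge2\rho$, its optimality follows from $u\ge e^{-\rho}$.

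Now let $c=h/2<\rho$. We have $\Pr\{W\le c\}=u+\int_0^ce^{-w}\bar F(w)\,dw$, and
$$\Pr\{W>c,\ T\le h\}\le\int_c^he^{-w}F(h-w)\,dw\le\int_0^ce^{-w}F(w)\,dw.$$
Adding these gives $\Pr\{T\le h\}\le1-\kappa$, where $\kappa=e^{-c}-u$. Since $\rho+e^{-c}>1$,
$$1-P_s\le\frac{1-\kappa^+}{\rho+e^{-c}-\kappa}\le\frac1{\rho+e^{-c}}.$$
The last inequality is strict when $\kappa>0$, which is the case for constant service. ∎

## V. Numerical Results

The values in this section come from evaluating the formulas above. Table I shows the margin $t^*$ in the condition $H\ge2\mathbb E[S]+t^*/\lambda$. For M/GI/1/2\*, $\Psi(2\rho+t)\to2e^{-t}$ both as $\rho\to0$ and as $\rho\to\infty$, so the margin tends to $\ln2$ at both ends. For $\rho\le0.36$, the condition reduces to $h\ge\ln(1+(1+\rho)e^\rho)$.

**Table I.** The margin $t^*$.

| $\rho$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| M/GI/1/1 | 0.69 | 0.69 | 0.69 | 0.69 | 0.69 |
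| M/GI/1/2\* | 0.46 | 0.35 | 0.44 | 0.64 | 0.72 |

The reversal in [1] was observed in M/GI/1/2\* with $\lambda=H=1$. In that setting, constant service minimizes $P_o$ up to $\mathbb E[S]\approx0.288$, and minimizes $P_s$ up to $\mathbb E[S]=0.5$. Between these values, variability can improve the first metric but not the second.

The gain from variability can be large. Take $\rho=4$ and $H=1.5\,\mathbb E[S]$. Constant service gives $P_o=0.60$ in M/GI/1/1 and $P_o\approx0.71$ in M/GI/1/2\*, while the infima are about $0.37$ and $0.42$. In both queues, the optimal base is about $0.66\,\mathbb E[S]$.

## VI. Conclusion

For the M/GI/1/1 and M/GI/1/2\* queues with a fixed mean service time, we determined exactly when constant service minimizes each of the three threshold metrics. It always minimizes the average overage. The two probabilities ignore how far the threshold is exceeded, so under a tight threshold it pays to concentrate part of the service time in rare outages. The value of $P_o^*$ in M/GI/1/2\* remains open when it exceeds $1/2$, as do the corresponding problems for larger buffers.

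## Appendix

### A. Closed Form Expressions for Constant Service in M/GI/1/2\*

Let $t=h-2d\ge0$. Conditioning on $W$ gives $K(d)=\mathbb E[(W-t)^++e^{-d}\min\{1,e^{W-t}\}]$. Primes denote derivatives in $d$ at fixed $h$, taken one-sided at the end points. For $t\ge d$,
$$K=(d+e^{-d})e^{d-h},\qquad K'=(1+d)e^{d-h}.$$
For $t\le d$,
$$\begin{aligned}K&=e^{-t}-(1+d-t)e^{-d}+(1+t)e^{-d-t}+e^{-h}-e^{-2d},\\K'&=2e^{-t}+(d-t-2)e^{-d}+(t-1)e^{-d-t}+2e^{-2d}.\end{aligned}$$
The two sets of formulas agree at $t=d$.

*1) Fact 1.* Fix $d=\rho$. The probability $p$ is nonincreasing in $t$. The value $K'$ is strictly decreasing in $t$: this is clear for $t\ge\rho$, and for $t<\rho$ its $t$-derivative is $-2e^{-t}-e^{-\rho}+(2-t)e^{-\rho-t}<0$.

At $t=0$, the bound $\rho\ge1-e^{-\rho}$ gives $K'-1\ge(1-e^{-\rho})^2>0$. At $t=1$, we have $\Psi\le2/e$ if $\rho\le1$. If $\rho>1$, then $\Psi\le2/e+(\rho-1)e^{-\rho}\le2/e+e^{-2}<1$.

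*2) Fact 2.* For $t\ge\rho$, we have $p=e^{\rho-h}$ and $\Psi=p(1+\rho+e^{-\rho})\ge2p$. For $t<\rho$, let $\pi=e^{-t}-e^{-\rho}$ and $\zeta=e^{\rho-h}(t+e^{-\rho})$. Then
$$K'(\rho)=(2-e^{-\rho})\pi+\zeta+(1-e^{-\rho})e^{\rho-h}+e^{-\rho}(\rho-t-\pi),$$
and the last term is nonnegative. The argument for (14), applied to $S\equiv\rho$, gives
$$p\le\pi+\frac{\zeta}{\rho+e^{-\rho}}\le\pi+\min\{\zeta,e^{\rho-h}\}.$$
Hence $K'(\rho)\ge(2-e^{-\rho})p$, which is $\Psi\ge2p$.

*3) Fact 3.* For $t>d$, we have $K''-K'=e^{d-h}>0$. For $t<d$, with $r=d-t$,
$$K''-K'=e^{-d}\big(2e^r-2r+7-2e^{-t}-6e^{-d}\big)\ge e^{-d}>0.$$

### B. Theorem 2 Needs a Restriction

Take $\rho=49$ and $h=\ln6$. The point mass at $0$ has $R=1/60$. With $S\equiv d$, the age exceeds $h$ whenever no packet was generated between $h$ and $d$ time units ago. So $N\le(d+e^{-d})(1-e^d/6)$, and
$$N-\frac{\rho+e^{-d}}{60}\le(d+e^{-d}-1)-\frac{de^d}6+\frac{1-e^{-d}}{60}.$$
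For $d\le h/2<1$, we have $d+e^{-d}-1\le\frac12d^2e^{-d/4}\le\frac2{5e}de^d\le0.15\,de^d$, and $1-e^{-d}\le de^d$. The right side is therefore nonpositive, and the minimum in (4) is $59/60$.

At the point mass at $0$, the first variation of $N-u/60$ is, up to a constant,
$$G(s)=\tfrac56(s+e^{-s})-\tfrac16e^s-\tfrac1{60}e^{-s},\qquad 0\le s\le h.$$
We have $G(1)-G(0)>\frac5{6e}-\frac{e-1}6>0$. Moving a small mass from $0$ to $1$ therefore makes $R>1/60$. Step 1 of the proof of Theorem 2 then gives $P_o^*<59/60$.
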